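\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Case}{Case}

\title{The Deterministic Oracle Complexity of\\ Projecting onto a Capped Convex Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rotated second-order cone with an upper bound on one of its two nonnegative coordinates has a closed-form projection, consisting of one projection onto the cone and one cubic equation. We determine the cost of such caps for an arbitrary closed convex cone, of unrestricted dimension, that is accessed through its exact projection. Suppose that $m$ coordinates are capped at $1$, that the point to be projected has norm at most $R$, where $R\ge64$, and that the permitted error is $\eps\le1$. We prove that the best deterministic algorithm needs, in the worst case and up to absolute constant factors,
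\[
s\log\Big(1+\frac{(R^2/\eps)^{2/3}}{s}\Big),\qquad s=\min\{m,R^2\},
\]
cone projections. Thus a single cap already costs $\Theta(\log(R/\eps))$ projections, and an unlimited number of caps costs $\Theta(R^{4/3})$ at constant accuracy. The lower bound allows arbitrary query points and unlimited computation between queries. As an application, we obtain a lower bound for deterministic splitting methods that combine the closed-form projection with projections onto the linear side constraints of a perspective relaxation.
\end{abstract}

\section{Introduction}

Many feasible regions consist of a convex cone together with upper bounds, or \emph{caps}, on some of the variables. The perspective relaxation of a problem with indicator variables~\cite{GL} is an example. Each indicator contributes a rotated second-order cone (RSOC) constraint $\|x_i\|^2\le2y_iz_i$ and a cap $z_i\le u$. Goldberg and Zagdoun~\cite{GZ} showed that this cap is almost free: the projection onto the capped RSOC is obtained from one projection onto the cone and the root of a cubic. They applied their formula to Cartesian products of capped RSOCs, and proposed using it within operator splitting methods when linear constraints are also present.

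Projection routines exist for many other cones, so it is natural to ask how far this result extends. If the cap is replaced by a ball centered at the origin, then one cone projection followed by a rescaling suffices for \emph{every} closed convex cone~\cite[Section~7]{BBW}. The current paper settles the corresponding question for caps. Given $m$ caps equal to $1$ and a point of norm at most $R$, how many cone projections does a deterministic algorithm need in order to project onto the capped cone with error $\eps$?

The available upper bounds come from the Lagrangian dual, a smooth convex problem in $m$ multipliers whose gradient costs one cone projection. Dykstra's algorithm~\cite{Dyk} amounts to projected gradient on this dual. Acceleration~\cite{BT} gives $O(R^2/\eps)$ projections, and dual cutting-plane methods depend logarithmically on $\eps$ for fixed $m$; see, for example,~\cite{UKKL}. The optimal multipliers are bounded in the $\ell_1$ norm, and over an $\ell_1$ ball the accelerated rate $T^{-2}$ was recently improved to $T^{-3}$. This was done for quadratics in~\cite{Ouy}, and for general smooth convex functions, up to logarithmic factors, in~\cite{MBGM,Log}. These results are the source of the exponent $2/3$ in our upper bound.

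Lower bounds for first-order oracles are also known~\cite{NY,GN,OX}, but they do not answer the question. A dual method only projects points of one $m$-dimensional affine subspace, whereas a general algorithm may project any point. In particular, it may use earlier answers to cancel the part of the cone that it has already seen, and so expose the rest. Lower bounds do exist for proximal oracles of finite sums~\cite{WS} and for projections onto a pair of subspaces~\cite{Exch}. In both settings all components of the problem are accessed through oracles, whereas our caps are known to the algorithm. Moreover, a subspace cannot force a dependence of the form $m\log(1/\eps)$, since $m+1$ projections onto it determine the entire dual function.

Our main contribution is a lower bound that holds for arbitrary queries, and that matches the upper bound to within an absolute constant in $m$, $R$ and $\eps$ simultaneously. The construction borrows nested cubes and unexplored orthogonal directions from the resisting oracles of~\cite{NY}. Its new ingredient is an exchange argument (Lemma~\ref{lem:shield}), by which a single new extreme ray hides all future rays from an arbitrary query. After the definitions, Section~\ref{sec:main} states and proves the result, and Section~\ref{sec:app} applies it to perspective relaxations. The algorithm that attains the bound is given in Appendix~\ref{app:upper}.

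\subsection{Definitions}

We write $[k]=\{1,\dots,k\}$, and for $d\le n$ we identify $\real^d$ with the span of the first $d$ coordinate vectors of $\real^n$. The Euclidean projection onto a nonempty closed convex set $S$ is denoted by $P_S$. For a closed convex cone $K$,
\begin{equation}\label{eq:moreau}
p=P_K(q)\iff p\in K,\quad \ip{q-p}{p}=0,\quad \ip{q-p}{g}\le0\ \text{ for all }g\in K.
\end{equation}
A \emph{capped cone} is a set $K\cap\B_m$, where
\[
\B_m=\{w\in\real^n\mid w_i\le1,\ i\in[m]\}.
\]
A common cap $u>0$ is reduced to this case by measuring lengths in units of $u$. The RSOC is $C_r=\{(x,y,z)\mid\|x\|^2\le2yz,\ y,z\ge0\}$, and the capped RSOC is $\mathcal P=C_r\cap\{z\le1\}$.

An \emph{algorithm} receives $n,m,R,\eps$ and a point $\hat w\in\real^n$ with $\|\hat w\|\le R$. It learns about $K$ only through \emph{calls}, in which it chooses any $q\in\real^n$ and receives $P_K(q)$ exactly. Its queries and its output are arbitrary deterministic functions of the input and of the earlier answers. Let $N(m,R,\eps)$ be the least $T$ for which some algorithm making at most $T$ calls returns a point within distance $\eps$ of
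\[
w^*=P_{K\cap\B_m}(\hat w),
\]
for every $n\ge m$, every closed convex cone $K\subseteq\real^n$ and every such $\hat w$. The output is not required to be feasible. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute, and $\log$ is the natural logarithm.

\section{Projecting onto a Capped Cone}\label{sec:main}

\subsection{The Number of Cone Projections}

Throughout the paper, let
\[
\kappa=(R^2/\eps)^{2/3},\qquad s=\min\{m,R^2\},\qquad F(x)=x\log(1+\kappa/x).
\]
The function $F$ is increasing and concave on $(0,\infty)$, with $0<F(x)\le\kappa$ and $F(\kappa)=\kappa\log2$.

\begin{theorem}\label{thm:main}
Suppose that $m\ge1$, $R\ge64$ and $0<\eps\le1$, or that $m\ge2$, $R\ge2$ and $0<\eps\le R/64$. Then $N(m,R,\eps)=\Theta(F(s))$. Equivalently,
\[
N(m,R,\eps)=
\begin{cases}
\Theta\big((R^2/\eps)^{2/3}\big), & \kappa\le\min\{m,R^2\},\\[1ex]
\Theta\Big(m\log\dfrac{2R^2}{\eps\,m^{3/2}}\Big), & m<\kappa,\quad m\le R^2,\\[2ex]
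\Theta\Big(R^2\log\dfrac{2}{\eps R}\Big), & \text{otherwise}.
\end{cases}
\]
The lower bound already holds for polyhedral cones in dimension $O(m+F(s))$.
\end{theorem}

Letting $\eps\to0$ shows that no fixed number of cone projections, combined with any other operations, yields the exact projection for all cones, even when there is only one cap.

\subsection{Key Lemmas}

The first lemma answers a query by adding one ray, chosen from a finite list, to the current cone. It shows that the whole list, once pushed further along a new direction $e$, is invisible to that query.

\begin{lemma}\label{lem:shield}
Let $K\subseteq\real^n$ be a finitely generated cone, $S\subset\real^n$ a finite nonempty set, $q\in\real^n$ and $\rho>0$. Let $e$ be a unit vector orthogonal to $K$, $S$ and $q$. Suppose that for all $a,a'\in S$ there is $\mu\ge1/2$ with
\[
\|\mu(a'+\rho e)-(a+\rho e)\|\le\rho.
\]
Then there is $a\in S$ such that, for $K'=K+\real_+(a+\rho e)$ and $r=q-P_{K'}(q)$,
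\[
\ip{r}{a'+2\rho e}\le0\qquad\text{for all }a'\in\conv S.
\]
\end{lemma}

\begin{proof}
Choose $a\in S$ so as to minimize the distance from $q$ to $K'$. Put $g=a+\rho e$, and write $P_{K'}(q)=p+\beta g$ with $p\in K$ and $\beta\ge0$. Then $\ip{r}{\rho e}=-\beta\rho^2$, and $\ip rg\le0$ by~\eqref{eq:moreau}. By linearity it suffices to prove that
\[
\ip{r}{g'}\le\beta\rho^2\qquad\text{for }g'=a'+\rho e,\ a'\in S.
\]
By the choice of $a$, no point of $K+\real_+g'$ is at distance less than $\|r\|$ from $q$. If $\beta=0$, then $p$ is therefore also the projection of $q$ onto $K+\real_+g'$, and so $\ip r{g'}\le0$. If $\beta>0$, then
\[
\|r\|^2\le\|q-p-\beta\mu g'\|^2=\|r-\beta(\mu g'-g)\|^2\le\|r\|^2-2\beta\ip{r}{\mu g'-g}+\beta^2\rho^2.
\]
Hence $2\mu\ip r{g'}\le\beta\rho^2+2\ip rg\le\beta\rho^2$, and the claim follows from $2\mu\ge1$.
\end{proof}

This reduces the lower bound to a game in which no projections appear. Fix $d\ge m$, a point $\hat w\in\real^d$ with $\|\hat w\|\le R$, and numbers $\rho_1,\dots,\rho_T>0$. Let
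\begin{equation}\label{eq:V}
V_t=4\eps^2+4\sum_{j=t}^T\rho_j^2,\qquad t\in[T].
\end{equation}
In round $t\in[T]$ we offer a finite nonempty \emph{menu} $S_t\subset\real^d$, which may depend on the earlier rounds, and an opponent picks $b_t\in S_t$. At the end we name $b^*\in\real^d\cap\B_m$ and $\lambda\in\real^m_+$ with $\lambda_i(1-b_i^*)=0$ for $i\in[m]$. Put $\nu=\hat w-b^*-\lambda$. Our strategy is \emph{winning} if, for every sequence of picks and every $t\in[T]$,
\begin{enumerate}[label={[\roman*]}]
\item\label{c1} for all $b,b'\in S_t$ there is $\mu\ge1/2$ with $\|\mu b'-b\|^2+(\mu-1)^2V_1\le\rho_t^2$,
\item\label{c2} $b_{t+1},\dots,b_T,b^*\in\conv S_t$,
\item\label{c3} $\ip{\nu}{b^*}=V_1$, and
\item\label{c4} $\ip{\nu}{b^*-b_t}\ge V_t$.
\end{enumerate}

\begin{lemma}\label{lem:game}
If there is a winning strategy with $T$ rounds, then $N(m,R,\eps)>T$. More precisely, each algorithm making at most $T$ calls fails on a cone in $\real^{d+2T+1}$ generated by vectors $b+v$, where $b\in\{b_1,\dots,b_T,b^*\}$ for some play of the strategy, $v\perp\real^d$ and $\|v\|^2\le V_1$.
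\end{lemma}

\begin{proof}
We may assume that the algorithm makes exactly $T$ queries $q_1,\dots,q_T$ on the input $\hat w$. Start with $K_0=\{0\}$. Given $q_t$, choose a unit vector $e_t$ orthogonal to $\real^d$, to $e_1,\dots,e_{t-1}$ and to $q_1,\dots,q_t$. Let
\[
v_t=2\sum_{j<t}\rho_je_j.
\]
Since $\|v_t+\rho_te_t\|^2\le V_1$, condition~\ref{c1} allows us to apply Lemma~\ref{lem:shield} to $K_{t-1}$, $S_t+v_t$, $q_t$, $\rho_t$ and $e_t$. The lemma selects a point $b_t+v_t$, and we regard $b_t$ as the opponent's pick. Set
\[
g_t=b_t+v_t+\rho_te_t,\qquad K_t=K_{t-1}+\real_+g_t,
\]
and answer the query with $P_{K_t}(q_t)$. The residual $r_t=q_t-P_{K_t}(q_t)$ satisfies
\begin{equation}\label{eq:hide}
\ip{r_t}{b+v_{t+1}}\le0\qquad\text{for all }b\in\conv S_t.
\end{equation}
After the last call, choose a unit vector $e_{T+1}$ orthogonal to $\real^d$, to $e_1,\dots,e_T$ and to all queries, and define
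\[
v^\pm=v_{T+1}\pm2\eps e_{T+1},\qquad g^\pm=b^*+v^\pm,\qquad K^\pm=K_T+\real_+g^\pm.
\]

We first check that both cones are consistent with the answers. By~\ref{c2}, each of $g_{t+1},\dots,g_T,g^\pm$ is the sum of a vector $b+v_{t+1}$ with $b\in\conv S_t$ and a linear combination of $e_{t+1},\dots,e_{T+1}$. The latter vectors are orthogonal to $q_t$ and to $K_t$, and hence to $r_t$. By~\eqref{eq:hide}, and by~\eqref{eq:moreau} applied to $K_t$, the vector $r_t$ has a nonpositive inner product with every generator of $K^\pm$. Thus $P_{K^\pm}(q_t)=P_{K_t}(q_t)$, again by~\eqref{eq:moreau}.

Next we identify the solutions. Write $\hat w-g^\pm=(\nu-v^\pm)+\lambda$. The vector $\lambda$ is an outer normal to $\B_m$ at $g^\pm$. Since $\|v^\pm\|^2=V_1$ and $\|v_t\|^2=V_1-V_t$, conditions~\ref{c3} and~\ref{c4} give
\begin{align*}
\ip{\nu-v^\pm}{g^\pm}&=\ip{\nu}{b^*}-V_1=0,\\
\ip{\nu-v^\pm}{g_t}&=\ip{\nu}{b_t}-(V_1-V_t)-2\rho_t^2\le0,\qquad t\in[T].
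\end{align*}
So $\nu-v^\pm$ is an outer normal to $K^\pm$ at $g^\pm$, and it follows that $P_{K^\pm\cap\B_m}(\hat w)=g^\pm$. The algorithm returns the same point for both cones, while $\|g^+-g^-\|=4\eps$. It therefore fails on one of them.
\end{proof}

We now construct two winning strategies. The first hides a point of a $k$-dimensional cube in the multipliers of $2k$ caps.

\begin{lemma}\label{lem:many}
Let $k,L\ge1$ be integers with $2k\le m$ and $4k\le R^2$, and let $X=2^{-9}Rk^{-3/2}$. If
\[
0<A\le\min\{X,X^2\}\qquad\text{and}\qquad\eps\le\frac R{64}\min\{1,\,20^{1-L}\sqrt A\},
\]
then there is a winning strategy with $d=m+1$ and $T=kL$.
\end{lemma}

\begin{proof}
Let $\mathbf 1$ be the all-ones vector of $\real^{2k}$. In $\real^{2k}\times\real^{m-2k}\times\real$, set
\[
\hat w=(\mathbf 1,0,R/2),\qquad b^*=(\mathbf 1,0,R/4).
\]
Then $\|\hat w\|\le R$. To an affine function $\phi(\theta)=c+\ip a\theta$ on $\real^k$ associate the vector $J\phi\in\real^{2k}$ whose entries in positions $2i-1$ and $2i$ are $c+ka_i$ and $c-ka_i$. The map $J$ is linear, and
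\begin{equation}\label{eq:J}
\|J\phi\|^2=2kc^2+2k^2\|a\|^2.
\end{equation}
All menu points will have the form $b^*+J\phi$, so we describe the menus as sets of affine functions.

\paragraph{The strategy.}
There are $L$ phases $l=0,\dots,L-1$, each with $k$ rounds. Let $h_l=20^{-l}$. Phase $l$ has a cube $Q_l=\theta^l+h_l[-1,1]^k$, where $\theta^0=0$, with normalized coordinates $\zeta_i=(\theta_i-\theta_i^l)/h_l$. When the phase begins, all indices $i\in[k]$ are \emph{free}. Each menu consists of the functions
\[
Ah_l^2(\pm\zeta_i+2)\quad\text{for all }i\in[k],\qquad
Ah_l^2(\pm\zeta_i-\tfrac14)\quad\text{for all free }i.
\]
If the opponent picks a function of the second kind, we record its sign as $\xi_i\in\{\pm1\}$, and $i$ is no longer free. At the end of the phase we put $\xi_i=1$ for the indices that are still free, and $\theta^{l+1}=\theta^l+h_l\xi/2$. On $Q_{l+1}$ we have $0.45\le\xi_i\zeta_i\le0.55$. Hence the cubes are nested, and $\theta^*=\theta^L\in[-1,1]^k$ satisfies
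\begin{equation}\label{eq:margin}
\phi(\theta^*)\ge Ah_l^2/8\qquad\text{for every }\phi\text{ picked in phase }l.
\end{equation}

\paragraph{Condition~\ref{c1}.}
Let $\rho_t=9kAh_l$ in phase $l$. A menu function of this phase has $\|a\|=Ah_l$ and $|c|\le3Ah_l$. By~\eqref{eq:J}, $\|J\phi\|^2\le20k^2A^2h_l^2\le\rho_t^2/4$. Thus~\ref{c1} holds with $\mu=1$.

\paragraph{Condition~\ref{c2}.}
Some index is free at the start of each round, so the convex hull of each menu of phase $l$ contains the constant $-Ah_l^2/4$. Combining it with the two functions $Ah_l^2(\pm\zeta_i+2)$ gives every function $Ah_l^2(\alpha\zeta_i+\beta)$ with $|\alpha|\le\frac49(\beta+\frac14)\le1$. This includes all pairs with $|\alpha|\le1/18$ and $|\beta|\le1/8$, and in particular the zero function, which represents $b^*$. The normalized coordinates of the next phase are $20(\zeta_i-\xi_i/2)$, so its menu functions have this form with $|\alpha|=1/20$ and $|\beta|\le1/40+1/200$. Within a phase the menus only lose elements. The convex hulls of successive menus are therefore nested, which proves~\ref{c2}.

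\paragraph{Conditions~\ref{c3} and~\ref{c4}.}
For a round $t$ of phase $l$, summing the geometric series in~\eqref{eq:V} gives
\begin{equation}\label{eq:Vbound}
V_t\le4\eps^2+325k^3A^2h_l^2\le4\eps^2+2^{-9}R^2\frac{A^2}{X^2}h_l^2.
\end{equation}
From $A\le X$ and $\eps\le R/64$ we obtain $V_1\le R^2/32$. From $A\le X^2$ and $\eps\le Rh_l\sqrt A/64$ we obtain $V_t\le2^{-8}R^2Ah_l^2$. Let $\Lambda=R^2/16-V_1\ge R^2/32$, and define
\[
\lambda_{2i-1}=\frac{\Lambda(1+\theta_i^*)}{2k},\qquad\lambda_{2i}=\frac{\Lambda(1-\theta_i^*)}{2k},\qquad i\in[k],
\]
with the remaining multipliers equal to zero. Then $\lambda\ge0$ is complementary to $b^*$, and $\nu=(-\lambda,R/4)$. Consequently $\ip\nu{b^*}=R^2/16-\Lambda=V_1$. Finally, if $b_t=b^*+J\phi$ is picked in phase $l$, then~\eqref{eq:margin} yields
\[
\ip{\nu}{b^*-b_t}=\ip{\lambda}{J\phi}=\Lambda\phi(\theta^*)\ge2^{-8}R^2Ah_l^2\ge V_t.\qedhere
\]
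\end{proof}

With a single cap, condition~\ref{c3} determines the multiplier from $b^*$, so the point $b^*$ itself has to move. We move it within the hyperplane $w_1=1$, in a direction that is almost radial. Such a displacement hardly changes the ray through the point, and this is the purpose of the factor $\mu$ in~\ref{c1}.

\begin{lemma}\label{lem:one}
If $m=1$, $R\ge64$, $T\ge1$ and $\eps\le20^{1-T}R/320000$, then there is a winning strategy with $d=3$ and $T$ rounds.
\end{lemma}

\begin{proof}
Identify $\real^3$ with $\real\times\mathbb C$, where the first coordinate is capped and $\mathbb C$ carries the real inner product. Let $D=R/2\ge32$ and
\[
\gamma_t=10^{-4}\,20^{1-t},\quad\rho_t=\frac{D\gamma_t}8,\quad
\hat w=\big(1,D(\ii-1-10\gamma_1)\big),\quad b(\omega)=\hat w+(0,D\omega).
\]
Then $\|\hat w\|\le R$. The assumption reads $\eps\le D\gamma_T/16$, so
\begin{equation}\label{eq:Vone}
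V_t\le\Big(\frac1{64}+\frac1{16}\cdot\frac{400}{399}\Big)D^2\gamma_t^2\le\frac{D^2\gamma_t^2}{10}.
\end{equation}

\paragraph{The strategy.}
Starting from $c_1=1$, consider the rectangles
\[
Q_t=\{c_t(1+\gamma_t^2y+\ii\gamma_tx)\mid-1\le x\le1,\ 0\le y\le1\}.
\]
The menu $S_t$ is the image under $b(\cdot)$ of the four corners of $Q_t$. If the opponent picks the corner $\omega_t$ with coordinates $(x,y)=(\xi,y_t)\in\{\pm1\}\times\{0,1\}$, we set
\[
c_{t+1}=c_t(1+\gamma_t^2/10+\ii\gamma_t\xi/2).
\]
At the end we name $b^*=b(\omega^*)$, where $\omega^*=c_{T+1}\in Q_{T+1}$.

\paragraph{Condition~\ref{c2}.}
The point of $Q_{t+1}$ with coordinates $(x',y')$ equals $c_t(1+\gamma_t^2y+\ii\gamma_tx)$, where
\[
x=\frac\xi2\Big(1+\frac{\gamma_t^2y'}{400}\Big)+\frac{x'}{20}\Big(1+\frac{\gamma_t^2}{10}\Big),\qquad
y=\frac1{10}+\frac{y'}{400}\Big(1+\frac{\gamma_t^2}{10}\Big)-\frac{\xi x'}{40}.
\]
It follows that
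\begin{equation}\label{eq:xy}
0.4\le\xi x\le0.6,\qquad0\le y\le0.13.
\end{equation}
Hence $Q_{t+1}\subset Q_t$, and~\ref{c2} holds. Note also that $|c_t|\ge1$, and that $|\omega-1|\le2\gamma_1$ for all $\omega\in Q_1$.

\paragraph{Condition~\ref{c1}.}
For $\omega,\omega'\in Q_t$ we have $|\omega-\omega'|\le3\gamma_t$ and
\[
|\re(\omega-\omega')|\le\gamma_t^2+3\gamma_t|c_t-1|\le7\gamma_1\gamma_t.
\]
Take $\mu=1+\im(\omega-\omega')$, so that $|\mu-1|\le3\gamma_t$. Then
\[
\mu b(\omega')-b(\omega)=\Big(\mu-1,\ D\big[(\mu-1)(\omega'-1-10\gamma_1)+\re(\omega'-\omega)\big]\Big).
\]
The two components have absolute values at most $3D\gamma_t/32$ and $43\gamma_1D\gamma_t$, respectively. Also $|\mu-1|\sqrt{V_1}\le3\gamma_1D\gamma_t$ by~\eqref{eq:Vone}. These three bounds sum to less than $\rho_t$, which proves~\ref{c1}.

\paragraph{Conditions~\ref{c3} and~\ref{c4}.}
Here $\nu=(-\lambda,-D\omega^*)$. Writing $\zeta=\omega^*-1$, condition~\ref{c3} holds for
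\[
\lambda=-D^2\ip{1+\zeta}{\zeta+\ii-10\gamma_1}-V_1\ge D^2(10\gamma_1-3|\zeta|)-V_1>0,
\]
and complementarity holds because $b^*_1=1$. Since $\omega^*\in Q_{t+1}$, its coordinates $(x,y)$ in $Q_t$ satisfy~\eqref{eq:xy}. Therefore
\begin{align*}
\ip\nu{b^*-b_t}=D^2\ip{\omega^*}{\omega_t-\omega^*}
&=D^2|c_t|^2\gamma_t^2\big[x(\xi-x)+(1+\gamma_t^2y)(y_t-y)\big]\\
&\ge D^2\gamma_t^2(0.24-0.14),
\end{align*}
and~\ref{c4} follows from~\eqref{eq:Vone}.
\end{proof}

The last lemma provides the matching algorithm. It is proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:upper}
If $m\ge1$, $R\ge1$ and $\kappa\ge1$, then $N(m,R,\eps)=O(F(m))$.
\end{lemma}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Both sets of hypotheses imply $R\ge2$, $\eps\le R/64$ and $\kappa\ge1$. The three displayed expressions are $\Theta(F(s))$ in their respective ranges, so it remains to compare $N=N(m,R,\eps)$ with $F(s)$.

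\begin{Case}Upper bound, $m\le R^2$ or $\kappa\le R^2$.\end{Case}
If $m\le R^2$, then $F(m)=F(s)$. Otherwise $\kappa\le s$, and $F(m)\le\kappa\le F(s)/\log2$. In both situations Lemma~\ref{lem:upper} gives the claim.

\begin{Case}Upper bound, $m>R^2$ and $\kappa>R^2$.\end{Case}
By Lemma~\ref{lem:upper}, $O(R^{4/3})$ calls produce a point $w$ with $\|w-w^*\|\le1/4$. Let $I=\{i\in[m]\mid w_i\ge3/4\}$. The caps outside $I$ are inactive at $w^*$, so deleting them does not change the solution. For $i\in I$ we have $w_i^*\ge1/2$, and $\|w^*\|\le R$ because the origin is feasible. Hence $|I|\le4R^2$. If $I$ is empty, one more call suffices. Otherwise Lemma~\ref{lem:upper}, applied to the caps in $I$, finishes in $O(F(4R^2))$ calls. By concavity $F(4R^2)\le4F(R^2)$, and $F(R^2)\ge R^2\log2$, so the total is $O(F(s))$.

\medskip
For the lower bound, note first that $N\ge1$. Indeed, if $\hat w$ is $R$ times the $(m+1)$st coordinate vector, then the solutions for the cones $\{0\}$ and $\real_+\hat w$ are at distance $R>2\eps$. Since $F\le\kappa$, we may assume that $\kappa\ge2^{10}$.

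\begin{Case}\label{case:many}Lower bound, $m\ge2$.\end{Case}
In Lemma~\ref{lem:many} take
\[
k=\big\lfloor\min\{m/2,\ R^2/4,\ 2^{-10}\kappa\}\big\rfloor\ge1,\qquad A=\min\{X,X^2\}.
\]
Put $Y=R/(64\eps)\ge1$. Then $XY=(2^{-10}\kappa/k)^{3/2}\ge1$, and so
\[
Y\sqrt A=\min\{Y\sqrt X,XY\}\ge\sqrt{XY}\ge1.
\]
The hypotheses of the lemma therefore hold for
\[
L=1+\big\lfloor\log_{20}(Y\sqrt A)\big\rfloor\ge\max\big\{1,\tfrac34\log_{20}(2^{-10}\kappa/k)\big\}.
\]
By Lemma~\ref{lem:game}, $N>kL=\Omega(F(k))$. Moreover $k\ge2^{-11}\min\{s,\kappa\}$, so monotonicity and concavity give
\[
F(k)\ge2^{-11}F(\min\{s,\kappa\})\ge2^{-11}(\log2)F(s).
\]

\begin{Case}Lower bound, $m=1$.\end{Case}
Lemmas~\ref{lem:game} and~\ref{lem:one}, together with $N\ge1$, give $N=\Omega(\log(R/\eps))$. Since $\eps\le1$, we have $\kappa\le(R/\eps)^{4/3}$, and hence $N=\Omega(F(1))$.

\medskip
In the last two cases the hard cones are polyhedral and lie in dimension $d+2T+1$, where $d\le m+2$ and $T<N=O(F(s))$.
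\end{proof}

\section{An Application to Perspective Relaxations}\label{sec:app}

The feasible region of a perspective relaxation with $m$ indicators and homogeneous linear side constraints has the form
\begin{equation}\label{eq:persp}
\big\{(x_i,y_i,z_i)_{i\in[m]}\in\mathcal L\ \big|\ (x_i,y_i,z_i)\in\mathcal P,\ i\in[m]\big\},
\end{equation}
where $x_i\in\real^{n_i}$ and $\mathcal L$ is a polyhedral cone. A splitting method for this region treats the capped RSOCs by the formula of~\cite{GZ} and the side constraints by $P_{\mathcal L}$. The next result bounds the number of iterations of all such methods from below, and contrasts it with the uncoupled case.

\begin{corollary}\label{cor:app}
Let $m\ge2$, $R\ge64$ and $0<\eps\le1$. Consider deterministic algorithms that project points of norm at most $R$ with error at most $\eps$, the dimensions of the blocks being unrestricted.
\begin{enumerate}[label=(\alph*)]
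\item If $K$ is a Cartesian product of $m$ closed convex cones on known blocks of coordinates, with one cap in each block, then $\Theta(\log(R/\eps))$ calls to $P_K$ are necessary and sufficient in the worst case.
\item Projecting onto~\eqref{eq:persp}, with $\mathcal L$ accessed through $P_{\mathcal L}$, requires $\Omega(F(s))$ calls in the worst case, even if projections onto $\mathcal P$ are free. This remains true if a call may also project onto the uncapped region $\mathcal L\cap(C_r\times\dots\times C_r)$, and with that oracle the bound is tight.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) For the lower bound, apply Theorem~\ref{thm:main} to one factor and let the others be $\{0\}$. For the upper bound, compute $P_K(\hat w)$. Its norm is at most $R$, so at most $R^2$ blocks violate their caps, and the other blocks are solved. In a violating block, the capped coordinate of $P_K(\hat w-\lambda)$ is a continuous nonincreasing function of that block's multiplier alone. It equals $1$ somewhere in $[0,R^2]$, by~\eqref{eq:l1} below, and any such multiplier gives the solution for the block. Bisect in all these blocks simultaneously until the intervals have length at most $\eps/R$. This takes $O(\log(R/\eps))$ calls, and the total error is at most $\eps$ because $P_K$ is nonexpansive.

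(b) Tightness follows from Theorem~\ref{thm:main}. For the lower bound it suffices to place hard polyhedral cones $\mathcal L$ inside $C_r\times\dots\times C_r$. The two oracles then coincide, and~\eqref{eq:persp} equals $\mathcal L\cap\B_m$. If $\kappa<2^{16}$, use $\{0\}$ and the nonnegative $y_1$-axis, which force one call.

Otherwise repeat Case~\ref{case:many} with the smaller amplitude $A=\min\{X^2,1/R\}$. Bounding this minimum by weighted geometric means gives
\[
A\le X/\sqrt R\le X,\qquad A\le X^{2/3}R^{-2/3}=\frac1{64k}.
\]
Since $\sqrt R/\eps\ge\kappa^{3/8}$, we have
\[
Y\sqrt A\ge\min\big\{(2^{-10}\kappa/k)^{3/2},\ (2^{-16}\kappa)^{3/8}\big\}\ge1.
\]
So the strategy still lasts $\Omega(F(k))=\Omega(F(s))$ rounds.

Consider a generator $b+v$ from Lemma~\ref{lem:game}. Call its capped coordinates $z_1,\dots,z_m$, call its coordinate $m+1$ the variable $y_1=R/4$, and let $x_1=v$. For $i\ge2$, append coordinates $x_i,y_i$ to $\real^d$ on which $\hat w$ and all menu points vanish. The entries of each $J\phi$ have absolute value at most $(3+k)A\le1/16$, so $z\ge0$ and $z_1\ge1/2$. By~\eqref{eq:Vbound},
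\[
\|x_1\|^2\le V_1\le4+2^{-9}R\le R/4\le2y_1z_1.
\]
Thus every generator lies in $C_r\times\dots\times C_r$.
\end{proof}

On the instances in part (b), a single call would solve the problem if the caps were removed. For $m\ge R^{4/3}$ and $\eps=1$, the caps raise the cost to order $R^{4/3}$, compared with order $\log R$ for a Cartesian product.

\section{Conclusions and Future Work}

We determined, up to absolute constants and in the ranges of Theorem~\ref{thm:main}, how many cone projections a deterministic algorithm needs in order to project onto a capped cone. The constant cost obtained in~\cite{GZ} depends on two features of that setting. Without explicit knowledge of the cone the cost becomes logarithmic. If the product structure is lost as well, the cost at high accuracy grows linearly with $\min\{m,R^2\}$, the bound on the number of active caps.

Three questions remain open. Our adversary chooses directions orthogonal to past queries, so the lower bound does not cover randomized algorithms. For the same reason the dimension of the hard cones grows with the number of calls, and the complexity in a fixed dimension may be smaller. Finally, the algorithm below uses centroids of log-concave densities and is meant only to establish the number of calls. It would be useful to attain the same bound with inexpensive iterations.

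\appendix
\section{An Algorithm That Attains the Bound}\label{app:upper}

We prove Lemma~\ref{lem:upper}. The overall scheme follows the accelerated level methods of~\cite{Lan,MBGM,Log}, in which each iteration yields either a descent or a deep cut. We give a direct argument because we need constants independent of $m$, as well as the transition to linear convergence. The cuts are counted by the center-of-gravity argument, combined with a change of measure of the kind used in PAC-Bayesian margin bounds~\cite{LS}; see also~\cite{GNT}.

\paragraph{The dual problem.}
For $\lambda\in\real^m$, let $w(\lambda)=P_K(\hat w-\lambda)$ and
\[
f(\lambda)=\max_{w\in K}\big\{\ip{\hat w-\lambda}w-\tfrac12\|w\|^2\big\}=\tfrac12\|w(\lambda)\|^2,\qquad
\sigma(\lambda)=\sum_{i=1}^m\max\{\lambda_i,-R\lambda_i\}.
\]
Put $G=f+\sigma\ge0$. The function $f$ is convex, and its gradient $-(w(\lambda)_i)_{i\in[m]}$ is $1$-Lipschitz. One call evaluates both $f$ and $\nabla f$.

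Since $0\in K\cap\operatorname{int}\B_m$, there is a multiplier $\lambda^*\ge0$ with $w(\lambda^*)=w^*$ and $\lambda_i^*(1-w_i^*)=0$ for all $i\in[m]$. By~\eqref{eq:moreau},
\begin{equation}\label{eq:l1}
\|\lambda^*\|_1=\ip{\lambda^*}{w^*}=\ip{\hat w-w^*}{w^*}\le R^2.
\end{equation}
As $-R\le w_i^*\le1$, we have $\sigma(\lambda)\ge\ip\lambda{w^*}$, with equality at $\lambda^*$. The maximand in the definition of $f$ is $1$-strongly concave, so comparing $w(\lambda)$ with $w^*$ gives
\begin{equation}\label{eq:gap}
G(\lambda)\ge\ip{\hat w}{w^*}-\tfrac12\|w^*\|^2+\tfrac12\|w(\lambda)-w^*\|^2=G(\lambda^*)+\tfrac12\|w(\lambda)-w^*\|^2.
\end{equation}
Call $G(\lambda)-G(\lambda^*)$ the \emph{gap} of $\lambda$. By~\eqref{eq:gap}, it suffices to reach a gap of at most $\eps^2/2$. For $\delta>0$, define
\[
M(\delta)=8m\log\Big(1+\frac{4R^2}{m\delta}\Big)\le\frac{32R^2}{\delta}.
\]

\begin{lemma}\label{lem:centers}
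For each $\delta>0$ there is a rule that chooses a center $c_j\in\real^m$ as a function of unit vectors $a_1,\dots,a_{j-1}\in\real^m$ and has the following property. If $\|x^*\|_1\le R^2$ and $\ip{a_j}{x^*-c_j}\le-\delta$ for all $j\in[T]$, then $T\le M(\delta)$.
\end{lemma}

\begin{proof}
Let $\tau=\delta/4$, $\beta=\tau+R^2/m$ and $\pi_0(x)=(2\beta)^{-m}e^{-\|x\|_1/\beta}$. Let $c_j$ be the centroid of $\pi_{j-1}$, and set
\[
\psi_j(x)=\max\{0,\,1+2\ip{a_j}{x-c_j}/\delta\},\qquad\pi_j=\pi_{j-1}e^{-\psi_j},\qquad Z_j=\int\pi_j.
\]
Each $\pi_j$ is log-concave, and $Z_0=1$. A half-space containing the centroid of a log-concave density has probability at least $1/e$~\cite[Lemma~5.12]{LV}. Since $\psi_j\ge1$ on such a half-space,
\[
Z_j\le\big(1-e^{-1}(1-e^{-1})\big)Z_{j-1}\le e^{-1/4}Z_{j-1}.
\]

Now let $x$ be random with density $\chi(x)=(2\tau)^{-m}e^{-\|x-x^*\|_1/\tau}$. The coordinates of $x-x^*$ are independent and centered, with mean absolute value $\tau$ and variance $2\tau^2$. From $\max\{0,2t-1\}\le t^2$ we obtain
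\[
\mathbb E\,\psi_j(x)\le\mathbb E\,\ip{a_j}{x-x^*}^2/\delta^2=1/8.
\]
Furthermore,
\[
\mathbb E\log\frac{\chi(x)}{\pi_0(x)}\le m\log\frac\beta\tau-m+\frac{R^2+m\tau}\beta=\frac{M(\delta)}8.
\]
Jensen's inequality now gives
\[
-\frac T4\ge\log Z_T=\log\mathbb E\,\frac{\pi_T(x)}{\chi(x)}\ge-\frac{M(\delta)}8-\frac T8.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stage}
Let $\Delta,\eta>0$ and $p\ge1$. From a point with gap at most $\Delta$, a point with gap at most $\eta$ can be found in $O\big(p+M(\eta\sqrt{p/\Delta})\big)$ calls.
\end{lemma}

\begin{proof}
Put $\delta=\eta\sqrt{p/\Delta}$ and $\alpha=\Delta/(\Delta+p\eta)$, so that $\alpha\delta^2\le\eta$. Maintain an incumbent $\lambda$, initially the given point, and the current center $c$ of Lemma~\ref{lem:centers}. In each iteration, query $y=(1-\alpha)\lambda+\alpha c$ and form the convex function
\[
\ell(x)=f(y)+\ip{\nabla f(y)}{x-y}+\sigma(x)\le G(x).
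\]
Let $c'$ minimize $\ell$ over the closed ball of radius $\delta$ about $c$. Query $y'=(1-\alpha)\lambda+\alpha c'$, and let the new incumbent $\lambda^+$ be the better of $\lambda$ and $y'$. By smoothness and convexity,
\begin{equation}\label{eq:descent}
G(\lambda^+)\le\ell(y')+\tfrac12\alpha^2\delta^2\le(1-\alpha)G(\lambda)+\alpha\ell(c')+\tfrac12\alpha\eta.
\end{equation}

If $\ell(c')\le G(\lambda^+)-\eta$, keep the center. In this case~\eqref{eq:descent} implies
\[
G(\lambda)-G(\lambda^+)\ge\frac{\alpha\eta}{2(1-\alpha)}=\frac\Delta{2p},
\]
so there are at most $2p$ such iterations.

Otherwise the convex set $\{x\mid\ell(x)\le G(\lambda^+)-\eta\}$ misses the ball. Hence there is a unit vector $a$ with $\ip a{x-c}\le-\delta$ throughout this set. Pass this \emph{cut} to the rule of Lemma~\ref{lem:centers} to obtain the next center. Stop after $\lfloor M(\delta)\rfloor+1$ cuts. If the final gap exceeded $\eta$, then so would all earlier gaps, and $\lambda^*$ would satisfy every cut. This contradicts~\eqref{eq:l1} and Lemma~\ref{lem:centers}.
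\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $\Delta_p=R^4/p^3$. The gap of $\lambda=0$ is at most $R^2/2\le\Delta_1$. Lemma~\ref{lem:stage} reduces a gap of $\Delta_p$ to $\Delta_{2p}$ in $O(p+M(R^2/(8p)))=O(p)$ calls. By repeated doubling, a gap of at most $\Delta_p$ is reached in $O(p)$ calls, for every real $p\ge1$.

If $m\ge\kappa$, take $p=2\kappa$. Then $\Delta_p=\eps^2/8$, and the cost is $O(\kappa)=O(F(m))$.

If $m<\kappa$, first reach the gap $\Delta_m$, and then apply Lemma~\ref{lem:stage} once more with $p=m$ and $\eta=\eps^2/2$. Here $\delta=\eps^2m^2/(2R^2)$, so the total cost is
\[
O\big(m+m\log(1+8(\kappa/m)^3)\big)=O(F(m)).
\]
In both cases the algorithm returns $w(\lambda)$, which is within $\eps$ of $w^*$ by~\eqref{eq:gap}.
\end{proof}

\end{document}
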